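# Nonparametric inference from the $M/G/1$ workload without exponential weights

Claude

*Autonomous unpublished manuscript*

A stable $M/G/1$ queue is observed through its workload at times $1,\dots,n$. For service times with finite variance, Hansen and Pitts (2006) proved that their estimator of the stationary excess distribution is asymptotically Gaussian in an exponentially weighted norm. Under the same moment condition, and at every traffic intensity $\rho<1$, we prove this in the unweighted supremum norm. The result holds on intervals $[0,an]$ with $a>0$ small enough, and on the whole half-line once the estimator is stopped at the largest observation. For $\rho>1/2$ the order $n$ cannot be improved. If in addition the service-time distribution has no singular continuous part, we find the exact constant $c$ such that the limit theorem holds for $a<c$ and the estimator becomes exponentially large for $a>c$. For the unstopped estimator on the whole half-line, both hypotheses of Hansen and Pitts are shown to be necessary.

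*Keywords:* decompounding; empirical Laplace transform; functional central limit theorem; large deviations; $M/G/1$ queue; regenerative processes; workload

## 1. Introduction

Customers arrive at an initially empty single-server queue at the points $T_1<T_2<\cdots$ of a Poisson process of rate $\lambda$. Their service times $S_1,S_2,\dots$ are independent of the arrivals and are independent copies of a variable $S$ with distribution function $F$ and mean $f_1$. The traffic intensity $\rho=\lambda f_1$ always lies in $(0,1)$. Customers who need no service leave no trace on the workload, so we may take $F(0)=0$.

Let $V_t$ be the workload at time $t$, and let $F_e(x)=f_1^{-1}\int_0^x(1-F(y))\,dy$ be the stationary excess distribution. As $t\to\infty$, the law of $V_t$ converges in total variation to the Pollaczek–Khintchine distribution

$$G=(1-\rho)\sum_{k=0}^\infty\rho^kF_e^{\star k},\tag{1}$$

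where $\star$ is convolution (Asmussen 2003: Chapter X).

The data are $V_1,\dots,V_n$. Let $G_n$ be their empirical distribution function, put $\hat\rho_n=1-G_n(0)$, and write $f^o=f-f(0)$ for a function $f$. By inverting (1), Hansen and Pitts (2006) obtained the estimator

$$F_{n,e}(x)=\frac1{\hat\rho_n}\sum_{k=1}^\infty\frac{(-1)^{k+1}}{(1-\hat\rho_n)^k}(G_n^o)^{\star k}(x).\tag{2}$$

At each $x$ the sum has finitely many non-zero terms. We set $F_{n,e}=0$ if $\hat\rho_n\in\{0,1\}$, which almost surely happens only finitely often.

Let a tilde denote the Laplace–Stieltjes transform. The main theorem of Hansen and Pitts, their Theorem 2, assumes that $\tau>0$ and

$$\mathrm E S^2<\infty,\qquad \tilde F_e(\tau)<\frac1{2\rho}.\tag{3}$$

It states that $\sqrt n(F_{n,e}-F_e)$ converges weakly to a centred Gaussian process $A$ in the norm $\|f\|_{\infty,\tau}=\sup_{x\ge0}e^{-\tau x}|f(x)|$.

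This bounds the error at $x$ by $e^{\tau x}O_P(n^{-1/2})$. When $\rho>1/2$, condition (3) keeps $\tau$ away from zero. The theorem then gives the root-$n$ rate only on fixed intervals, and it does not give consistency beyond a multiple of $\log n$. The weight arises because the terms of the alternating series are bounded separately. We show that these terms cancel over a much longer range, and we determine where the cancellation ends.

- If $\mathrm ES^2<\infty$, the limit theorem holds with no weight on $[0,an]$ for some $a>0$, for every $F$ and every $\rho<1$. The linearization error there is $O_P(n^{-1}\log n)$. Stopping (2) at the largest observation gives an unweighted limit theorem on $[0,\infty)$ (Theorem 1).
- If $\rho>1/2$, the estimator is exponentially large on $[0,an]$ once $a$ is large enough. If also $\mathrm ES^2<\infty$ and $F$ has no singular continuous part, we find the critical value of $a$ and the growth rate exactly (Theorem 2).
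- For the unstopped estimator and any $\tau\ge0$, convergence to $A$ in $\|\cdot\|_{\infty,\tau}$ holds if and only if (3) does (Theorem 3).

The weighted spaces were brought to this subject by Buchmann and Grübel (2003), for decompounding independent Poisson sums. Bøgsted and Pitts (2010) extended that approach to other counting distributions. The closest earlier unweighted result is due to Coca (2018). He proves Donsker theorems for a kernel-regularized spectral estimator based on independent compound Poisson increments, under regularity and logarithmic moment conditions. Den Boer and Mandjes (2017) obtain pointwise risk $O(n^{-1/2}\log n)$ by truncated Laplace inversion.

For workload data, Ravner (2023) estimates $F$ under Poisson sampling. For the present sampling scheme, Jacobovic and Kobzantsev (2026) estimate $F$ at a fixed point with risk $O(n^{-1/2}\log n)$, assuming smoothness and finite variance but not stability. The last four papers regularize the inversion, and their results neither contain nor follow from ours. We know of no earlier unweighted result for (2).

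The estimator (2) has no frequency cut-off, so we must control the zeros of an empirical Laplace transform at all heights. Several devices are borrowed from analytic number theory:

- a contour that steps around rare zeros, in the manner of Hooley and Huxley (see Ramachandra 1976);
- exponential bounds for sums with random phases (see Montgomery and Odlyzko 1988);
- a lower bound obtained by dividing out one zero (Pintz 1982).

The idea of strengthening a weak second moment bound by a concentration inequality comes from Frieze (1990).

Section 2 describes the regenerative structure and defines the critical constant. The results are stated in Sections 3 and 4, illustrated in Section 5 and proved in Section 6. Section 7 comments on their scope.

## 2. Preliminaries

### 2.1. Norms and convolution inverses

A signed measure $\mu$ on $[0,\infty)$ is identified with the function $\mu(x)=\mu([0,x])$. Its total variation measure is $|\mu|$, with mass $\|\mu\|_{TV}$, and $\delta$ is the unit mass at zero. For $0<x\le\infty$ let $\|f\|_x$ be the supremum of $|f(y)|$ over $0\le y\le x$. Then $\|f\star\mu\|_x\le\|f\|_x\,|\mu|(x)$.

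The space $D[0,\infty)$ consists of the cadlag functions with a finite limit at infinity. The space $D_\tau[0,\infty)$ consists of those $f$ for which $e^{-\tau x}f(x)$ lies in $D[0,\infty)$. As in Hansen and Pitts (2006), weak convergence refers to the open ball $\sigma$-fields. The letter $C$ denotes constants that do not depend on $n$.

Put $q=1-\rho$ and

$$W=\frac{G^o}{q},\qquad W_n=\frac{G_n^o}{1-\hat\rho_n},\qquad \Delta_n=W_n-W.$$

By (1) and (2), the convolution inverses of $\delta+W$ and $\delta+W_n$ are

$$R=\delta-\rho F_e,\qquad R_n=\sum_{k=0}^\infty(-W_n)^{\star k}=\delta-\hat\rho_nF_{n,e}.\tag{4}$$

We have $\tilde W=\rho\tilde F_e/(1-\rho\tilde F_e)$ and $\rho\tilde F_e(\theta)=\lambda(1-\tilde F(\theta))/\theta$. Hence

$$|1+\tilde W(\theta)|\ge\frac12,\qquad|\tilde W(\theta)|\le\frac C{1+|\theta|},\qquad\Re\theta\ge0.\tag{5}$$

The second condition in (3) says that $\tilde W(\tau)<1$. Let $\tau_0=\inf\{\tau\ge0:\tilde W(\tau)\le1\}$. This number is positive exactly when $\rho>1/2$.

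### 2.2. Regenerative structure

The integer times at which the workload is zero, starting with time $0$, divide the queue into independent and identically distributed cycles. Let $N_k$ be the length of cycle $k$. Let $\xi_k$ be the measure with a unit mass at each of its $N_k-1$ positive sampled workloads. The index is dropped for the first cycle. Since the workload falls at unit rate, $\xi_k$ is carried by $(0,N_k]$.

Because $\mathrm P(V_i=0)\to q$, the renewal theorem gives $\mathrm EN=1/q$. We take three facts from Hansen and Pitts (2006: Propositions 1 and 2, Theorem 1). First, $\mathrm E\xi=W$. Second, $\mathrm ES^2<\infty$ implies $\mathrm EN^2<\infty$. Third, if $\mathrm ES^2<\infty$, then

$$\sqrt n(G_n-G)\to_{\mathcal D}Z\quad\text{in }(D[0,\infty),\|\cdot\|_\infty),\tag{6}$$

where $Z$ is a centred Gaussian process.

By time $n$ exactly $m_n=n(1-\hat\rho_n)$ cycles are complete. The measure $m_nW_n$ equals $\xi_1+\dots+\xi_{m_n}$ plus a part of $\xi_{m_n+1}$. For $K\ge1$ put

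$$\xi_k^K=\xi_k1(N_k\le K),\qquad W_n^K=\frac1m\sum_{k=1}^m\xi_k^K,\qquad m=\lfloor qn\rfloor.$$

By the strong law, almost surely $m_n/n\to q$, $W_n\to W$ weakly, and

$$\limsup_{n\to\infty}\|W_n-W_n^K\|_{TV}\le\mathrm E[N;N>K].\tag{7}$$

On $\Re\theta\ge0$, the transform $\tilde\xi_k^K$ is bounded by $K$ and has Lipschitz constant at most $K^2$.

### 2.3. Blocks and the critical constant

**Definition 1.** *A Borel set $B\subseteq(0,\infty)$ is admissible if $\int_Be^{\mathrm iuy}F(dy)\to0$ as $|u|\to\infty$. Given $B$, an arrival is a cut if it finds the queue empty or its service time lies in $B$. The times $1,\dots,N-1$ are partitioned into blocks: $i<i'$ share a block if and only if there is no cut in $(i,i']$.*

The empty set is admissible for every $F$. We call $F$ *regular* if the set of its non-atoms is admissible. By the Riemann–Lebesgue lemma, every $F$ without a singular continuous part is regular.

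For a block $b$ let $w_b(z)=\sum_{i\in b}e^{-zV_i}$. Let $\ell=\log I_0$, where $I_0(y)=(2\pi)^{-1}\int_0^{2\pi}e^{y\cos\phi}\,d\phi$ is the modified Bessel function. For $\sigma\ge0$ and $a>0$ define

$$\begin{aligned}\psi_\sigma(t)&=t-\mathrm E\sum_b\ell(tw_b(\sigma)),&J_B(\sigma)&=q\sup_{t>0}\psi_\sigma(t),\\ c_B&=\inf_{\sigma>0}\frac{J_B(\sigma)}\sigma,&\gamma_B(a)&=\sup_{\sigma\ge0}\{a\sigma-J_B(\sigma)\}.\end{aligned}\tag{8}$$

When $F$ is regular and $B$ is its set of non-atoms, we write simply $J$, $c$ and $\gamma$.

**Lemma 1.** *The function $J_B$ is positive and non-decreasing, and it is finite exactly on $[0,\tau_0)$. For $\sigma<\tau_0$ the supremum defining it is attained at a $t>0$ with*

$$\mathrm E\sum_bw_b(\sigma)\ell'(tw_b(\sigma))=1.\tag{9}$$

*We have $c_B=\infty$ if $\rho\le1/2$, and $0<c_B<\infty$ if $\rho>1/2$. Moreover $\gamma_B(a)<0$ for $a<c_B$, and $0<\gamma_B(a)<\infty$ for $a>c_B$.*

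## 3. Estimation of $F_e$ in the unweighted norm

Define a bounded linear map on $D[0,\infty)$ by

$$\mathcal Lf=\frac{f\star(\delta-\rho F_e)^{\star2}-f(0)(1-F_e)}{\rho(1-\rho)},\tag{10}$$

and put $A=\mathcal LZ$. Summing the two series in Theorem 2 of Hansen and Pitts shows that this is their limit process. Let $M_n=\max_{i\le n}V_i$.

**Theorem 1.** *Assume $\mathrm ES^2<\infty$. Let $B$ be admissible (for example, $B=\emptyset$) and let $0<a<c_B$. Then*

$$\sup_{0\le x\le an}\big|F_{n,e}(x)-F_e(x)-\mathcal L(G_n-G)(x)\big|=O_P\Big(\frac{\log n}n\Big).\tag{11}$$

*In $(D[0,\infty),\|\cdot\|_\infty)$ we have both*

$$\sqrt n\,(F_{n,e}-F_e)(\cdot\wedge an)\to_{\mathcal D}A\tag{12}$$

*and*

$$\sqrt n\,\big(F_{n,e}(\cdot\wedge M_n)-F_e\big)\to_{\mathcal D}A.\tag{13}$$

The estimator in (13) has no tuning parameter. The next theorem shows that the window in (11) and (12) has the largest possible order when $\rho>1/2$. For regular $F$, the constant $c$ is also best possible.

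**Theorem 2.** *Assume $\rho>1/2$.*

(i) *For every $F$ there are $a<\infty$ and $\beta>0$ such that, almost surely, $\|F_{n,e}\|_{an}\ge e^{\beta n}$ for all large $n$.*

(ii) *If $F$ is regular and $a>c$, then almost surely*

$$\liminf_{n\to\infty}\frac1n\log\|F_{n,e}\|_{an}\ge\gamma(a)>0.$$

*If also $\mathrm ES^2<\infty$, then $n^{-1}\log\|F_{n,e}\|_{an}\to\gamma(a)$ in probability.*

The constant has the following informal meaning. A zero $\sigma+\mathrm iu$ of $1+\tilde W_n$ contributes about $e^{\sigma x}/|u|$ to $R_n(x)$. At high frequencies the blocks acquire independent uniform phases. These phases first produce a zero with real part near $\sigma$ at a height of about $e^{nJ(\sigma)}$. Propositions 2 and 3 below give the rigorous bounds.

## 4. Necessity of the original conditions

Without stopping, neither hypothesis in (3) can be relaxed.

**Theorem 3.** *Let $\tau\ge0$. If (3) holds, then $F_{n,e}\in D_\tau[0,\infty)$ with probability tending to one, and $\sqrt n(F_{n,e}-F_e)\to_{\mathcal D}A$ in $(D_\tau[0,\infty),\|\cdot\|_{\infty,\tau})$. Conversely, if $\sqrt n\|F_{n,e}-F_e\|_{\infty,\tau}=O_P(1)$, then (3) holds.*

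For $\tau>0$ the first assertion is the theorem of Hansen and Pitts. The case $\tau=0$ and the converse are added here. The moment condition is necessary because of the following expansion, in which $X_t=\sum_{T_j\le t}S_j$ is the total input.

**Proposition 1.** *With no moment assumption beyond $\rho<1$, for each fixed $x<\infty$,*

$$\Big\|F_{n,e}-F_e+\frac{X_n-\rho n}{n\hat\rho_n}F_e\Big\|_x=O_P(n^{-1/2}).$$

## 5. Examples

### 5.1. Exponential service times

Let $S$ be exponential with mean $1$, and let $\rho=\lambda>1/2$. Then $W(dv)=\rho e^{-qv}\,dv$, and (3) requires $\tau>2\rho-1$.

Take $B=(0,\infty)$, so that every arrival is a cut. Given $V_i=v>0$, time $i+k$ lies in the block of $i$ with probability $e^{-\rho k}1(v>k)$. Therefore

$$\mathrm E\sum_bw_b(\sigma)^2=\sum_{k\in\mathbb Z}e^{-\rho|k|}\int_{|k|}^\infty e^{-\sigma(2v-|k|)}W(dv)=\frac\rho{2\sigma+q}\coth\frac{1+\sigma}2.$$

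Since $\ell(y)\le y^2/4$, we have $J(\sigma)\ge q/\mathrm E\sum_bw_b(\sigma)^2$. It follows that

$$c\ge\frac{2(1-\rho)}\rho\tanh\frac12.$$

At $\rho=0.9$, the weighted theorem needs $\tau>0.8$. Theorem 1 holds there with no weight on $[0,n/10]$.

### 5.2. Pareto service times

Let $F(x)=1-x^{-\alpha}$ for $x\ge1$. This distribution is regular. For $\alpha>2$ it has finite variance, so Theorem 1 applies, as does all of Theorem 2 when $\rho>1/2$.

For $1<\alpha<2$, the variable $n^{-1/\alpha}(X_n-\rho n)$ converges in law to a stable variable $\zeta$ with $\mathrm Ee^{-\theta\zeta}=\exp\{\lambda\Gamma(2-\alpha)\theta^\alpha/(\alpha-1)\}$. Proposition 1 then gives

$$n^{1-1/\alpha}(F_{n,e}-F_e)\to_{\mathcal D}-\zeta F_e/\rho$$

uniformly on bounded intervals. Hansen and Pitts saw their estimates deteriorate in simulations with $\alpha=1.4$. In that case the error of $F_{n,e}$ on a bounded interval has exact order $n^{-2/7}$.

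## 6. Proofs

### 6.1. Proofs for the block structure

**Proof of Lemma 1.** The function $\ell$ is the cumulant generating function of the cosine of a uniform angle. So it is convex, $\ell(0)=\ell'(0)=0$, and as $y\to\infty$ we have $\ell'(y)\uparrow1$ and $y-\ell(y)\uparrow\infty$.

Since $\mathrm E\sum_bw_b(\sigma)=\tilde W(\sigma)$, the function $\psi_\sigma$ is concave with $\psi_\sigma(0)=0$, $\psi_\sigma'(0)=1$ and $\psi'_\sigma(\infty)=1-\tilde W(\sigma)$. Thus $J_B>0$. If $\tilde W(\sigma)>1$, the maximum is attained where $\psi_\sigma'=0$, which is (9). If $\tilde W(\sigma)\le1$, then

$$\psi_\sigma(t)\ge\mathrm E\sum_b\{tw_b(\sigma)-\ell(tw_b(\sigma))\}\to\infty\qquad\text{as }t\to\infty.$$

Each $w_b$ is decreasing, so $J_B$ is non-decreasing.

For $\rho\le1/2$ we get $J_B\equiv\infty$ and $\gamma_B\equiv-\infty$. For $\rho>1/2$ we get $J_B(0)/\tau_0\le c_B<\infty$ and $\gamma_B(a)\le a\tau_0$. In the latter case $a<c_B$ implies $\gamma_B(a)\le-(1-a/c_B)J_B(0)<0$, while $a>c_B$ implies $\gamma_B(a)>0$ by definition. □

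The next lemma produces the random phases.

**Lemma 2.** *Let $B$ be admissible. There are a $\sigma$-field $\mathcal G$ and a decomposition $V_i=Y_b+D_i$, for $i\in b$, with the following properties.*

(a) *The length $N$, the blocks and the $D_i$ are $\mathcal G$-measurable.*

(b) *Each $D_i$ is an integer plus a finite sum of service times outside $B$.*

(c) *Almost surely, the conditional characteristic function of $Y=(Y_b)_b$ given $\mathcal G$ vanishes at infinity.*

**Proof.** For $0<i<N$, let $j_0(i)$ be the customer who opens the busy period in progress at time $i$. Let $j_1(i)$ be the last customer to arrive by time $i$. With sums over $j_0(i)\le j\le j_1(i)$, put

$$Y_b=T_{j_0(i)}+\sum_jS_j1(S_j\in B),\qquad D_i=\sum_jS_j1(S_j\notin B)-i.$$

Then $V_i=Y_b+D_i$, and $Y_b$ does not depend on the choice of $i\in b$.

Let $\mathcal G_0$ be generated by all the $S_j1(S_j\notin B)$. It determines which service times lie in $B$. Let $\mathcal G$ be generated by $\mathcal G_0$ and the countably valued variable $(N,(j_0(i),j_1(i))_{0<i<N})$. Then (a) and (b) hold.

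Given $\mathcal G_0$, consider any finite collection of arrival times and of service times in $B$. Its law is absolutely continuous with respect to a product of exponential laws and copies of $F(\cdot\cap B)$. This remains true after conditioning on a countably valued variable.

The Fourier transform of such a product vanishes at infinity. The same holds for every finite measure absolutely continuous with respect to it, because trigonometric polynomials are dense in its $L^1$ space. This is a standard property of Rajchman measures (Lyons 1995).

Finally, the $Y_b$ are linear forms in finitely many of these variables. They are linearly independent, since the last cut before a block supplies a variable absent from all earlier blocks. This proves (c). □

Let $\Phi_b,\Phi_b'$ be independent uniform angles, independent of the queue. By (c) and the continuity theorem, conditionally on $\mathcal G$,

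$$(Y,\ uY\bmod2\pi,\ u'Y\bmod2\pi)\to_{\mathcal D}(Y,\Phi,\Phi')\tag{14}$$

whenever $|ku+k'u'|\to\infty$ for every $(k,k')\in\mathbb Z^2\setminus\{0\}$. For the first two components alone, $|u|\to\infty$ suffices.

Fix $\bar\sigma\ge1$ with $\tilde W(\bar\sigma)<1/2$. For $0<\varepsilon<1/2$ and $j\in\mathbb Z$ put

$$\sigma_j=\sup\{\Re\theta:\ 0\le\Re\theta\le\bar\sigma,\ j\le\Im\theta\le j+1,\ |\tilde W_n(\theta)|>1-\varepsilon\},$$

with $\sup\emptyset=0$.

**Lemma 3.** *Let $B$ be admissible, $a>0$ and $\beta>\gamma_B(a)$. There are $\varepsilon$, an integer $U\ge2$ and events $\Omega_n'$ with $\mathrm P(\Omega_n')\to1$ such that*

$$\sup_{|j|\ge U}\mathrm E\big[e^{an\sigma_j}1(\sigma_j>0);\Omega_n'\big]\le Ce^{\beta n}.$$

**Proof.** It is enough to find, for each $\sigma\in[0,\bar\sigma)$ and each real $r<J_B(\sigma)$, such $\varepsilon$, $U$ and $\Omega_n'$ with

$$\sup_{|j|\ge U}\mathrm P(\{\sigma_j>\sigma\}\cap\Omega_n')\le Ce^{-rn}.\tag{15}$$

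Indeed, (15) persists when $\varepsilon$ is decreased or $U$ is increased. Take $\eta>0$ with $a\eta<\beta-\gamma_B(a)$. Apply (15) with $\sigma=l\eta$ and $r=a(l+1)\eta-\beta$, for the finitely many integers $0\le l<\bar\sigma/\eta$. Summing over the events $\{l\eta<\sigma_j\le(l+1)\eta\}$ gives the lemma.

To prove (15), choose $t>0$ and then $\varepsilon$ so that $q(\psi_\sigma(t)-3\varepsilon t-2\varepsilon)>r$. Choose $K$ with $\mathrm E[N;N>K]<\varepsilon$. Put

$$\Lambda=1(N\le K)\sum_b\ell(tw_b(\sigma)),$$

and let $\Lambda_k$ be its copy in cycle $k$. We claim that

$$\limsup_{|u|\to\infty}\ \sup_{\sigma\le s\le\bar\sigma,\ |\omega|=1}\mathrm E\exp\{t\Re(\omega\tilde\xi^K(s+\mathrm iu))-\Lambda\}\le1.\tag{16}$$

Take any sequence of triples $(u,s,\omega)$ with $|u|\to\infty$. The integrand is at most $e^{tK}$, and it equals $1$ if $N>K$. By Fatou's lemma it suffices to bound the upper limit conditionally on $\mathcal G$, on $\{N\le K\}$.

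Under this conditioning the $D_i$ are constants. So every subsequence has a further subsequence along which $s\to s_*\ge\sigma$ and $\omega e^{-\mathrm iuD_i}\to\omega_i$ for each $i$. Along it, by (14), the conditional expectation tends to

$$\mathrm E\bigg[\prod_b\frac{I_0\big(t\,|\sum_{i\in b}\omega_ie^{-s_*V_i}|\big)}{I_0(tw_b(\sigma))}\ \bigg|\ \mathcal G\bigg]\le1.$$

This proves (16). Choose $U$ so that the expectations in (16) are at most $e^\varepsilon$ for $|u|\ge U-1$.

Let $\Omega_n'$ be the event that $\|W_n-W_n^K\|_{TV}\le\varepsilon$ and $\sum_{k\le m}\Lambda_k\le m(t-\psi_\sigma(t)+\varepsilon)$. Its probability tends to one, by (7) and the law of large numbers.

On $\{\sigma_j>\sigma\}\cap\Omega_n'$ we have $\Re(\omega\tilde W_n^K(\theta))>1-2\varepsilon$ for some $|\omega|=1$ and some $\theta\in[\sigma,\bar\sigma]+\mathrm i[j,j+1]$. By the Lipschitz bound, the same holds with $1-3\varepsilon$ at a point $(\omega,\theta)$ of a deterministic net, whose size depends on neither $n$ nor $j$. At that point

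$$\sum_{k\le m}\{t\Re(\omega\tilde\xi_k^K(\theta))-\Lambda_k\}>m(\psi_\sigma(t)-3\varepsilon t-\varepsilon).$$

By the exponential Markov inequality, this has probability at most $\exp\{-m(\psi_\sigma(t)-3\varepsilon t-2\varepsilon)\}$. A union bound over the net gives (15). □

### 6.2. Proof of Theorem 1

Throughout this subsection $\mathrm ES^2<\infty$. Let

$$\Omega_n=\Big\{m_n\ge qn/2,\ \max_{k\le n+1}N_k\le\sqrt n\Big\}.$$

Since $\mathrm EN^2<\infty$, we have $\mathrm P(\Omega_n)\to1$. On $\Omega_n$ we have $\|W_n\|_{TV}\le2/q$ and $M_n\le\sqrt n$.

**Lemma 4.** *For each $p\ge2$, $\ \sup_{\Re\theta\ge0}\mathrm E[|\tilde\Delta_n(\theta)|^p;\Omega_n]\le Cn^{-p/2}$.*

**Proof.** Put $\eta_k=\tilde\xi_k(\theta)1(N_k\le\sqrt n)$. Then

$$\mathrm E|\eta_k|^2\le\mathrm EN^2,\qquad\mathrm E|\eta_k|^p\le n^{p/2-1}\mathrm EN^2,\qquad|\mathrm E\eta_k-\tilde W(\theta)|\le n^{-1/2}\mathrm EN^2.$$

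On $\Omega_n$,

$$m_n|\tilde\Delta_n(\theta)|\le\max_{l\le n}\Big|\sum_{k\le l}(\eta_k-\mathrm E\eta_k)\Big|+\sqrt n\,(1+\mathrm EN^2).$$

By the inequalities of Doob and Rosenthal, the $p$th moment of the maximum is at most $C\{(n\mathrm E|\eta_1|^2)^{p/2}+n\mathrm E|\eta_1|^p\}\le Cn^{p/2}$. □

We also need a smoothing inequality of Esseen's type that allows atoms. For $h>0$ let $k_h(\theta)=(e^{\theta h}-1)/(h\theta^2)$.

**Lemma 5.** *Let $|\mu|\le\nu$ as measures, with $\tilde\nu(s)<\infty$ for some $s>0$. Then for $x\ge0$,*

$$2\pi|\mu(x)|\le\bigg|\int_{\Re\theta=s}e^{\theta x}k_h(\theta)\tilde\mu(\theta)\,d\theta\bigg|+\bigg|\int_{\Re\theta=s}e^{\theta x}(1-e^{-\theta h})k_h(\theta)\tilde\nu(\theta)\,d\theta\bigg|.$$

**Proof.** Write $\mu_h(x)=h^{-1}\int_x^{x+h}\mu(y)\,dy$, with $\mu(y)=0$ for $y<0$, and define $\nu_h$ in the same way. Since $\int_{\Re\theta=s}e^{\theta y}\theta^{-2}d\theta=2\pi\mathrm i\max(y,0)$, Fubini's theorem shows that the two integrals are $2\pi\mathrm i\,\mu_h(x)$ and $2\pi\mathrm i\,(\nu_h(x)-\nu_h(x-h))$. It remains to note that

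$$|\mu(x)-\mu_h(x)|\le\nu_h(x)-\nu(x)\le\nu_h(x)-\nu_h(x-h).\qquad\square$$

For $0<\Re\theta\le1/h$ we have

$$|k_h(\theta)|\le4\min\Big(\frac1{|\theta|},\frac1{h|\theta|^2}\Big),\qquad|1-e^{-\theta h}|\le\min(2,h|\theta|).\tag{17}$$

Write $W_n+W=\Delta_n+2W$. Then (5) and (17) give, for $p\ge2$,

$$|1-e^{-\theta h}|\,|\tilde W_n(\theta)+\tilde W(\theta)|^p\le C\big(|\tilde\Delta_n(\theta)|^p+h\big).\tag{18}$$

For deterministic $h=h_n\le1/n$, Lemma 4 and (17) give

$$Q_n(p,h):=\int_{\Re\theta=1/n}|k_h(\theta)|\big(|\tilde\Delta_n(\theta)|^p+h\big)|d\theta|=O_P\Big((n^{-p/2}+h)\log\frac nh\Big).\tag{19}$$

A first consequence is

$$\|\Delta_n^{\star2}\|_\infty=O_P(n^{-1}\log n).\tag{20}$$

To see this, apply Lemma 5 with $\mu=\Delta_n^{\star2}$, $\nu=(W_n+W)^{\star2}$ and $s=h=1/n$. By (18), $\|\Delta_n^{\star2}\|_n\le CQ_n(2,1/n)$. For $x>n\ge4$, on $\Omega_n$,

$$|\Delta_n^{\star2}(x)|\le\tilde\Delta_n(0)^2+2\|\Delta_n\|_{TV}\,W((n/2,\infty)).$$

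The right-hand side is $O_P(1/n)$, because $W$ has a finite first moment when $\mathrm ES^2<\infty$.

The main estimate is the following.

**Proposition 2.** *Let $B$ be admissible, $a>0$ and $\beta>\gamma_B(a)$. Then*

$$\|R_n-R+\Delta_n\star R^{\star2}\|_{an}=O_P\big(n^{-1}\log n+n^2e^{\beta n}\big).$$

**Proof.** Iterating the identity $R_n=R-R\star\Delta_n\star R_n$ gives, for each integer $p\ge1$,

$$R_n=\sum_{k=0}^{p-1}(-\Delta_n)^{\star k}\star R^{\star(k+1)}+R^{\star p}\star(-\Delta_n)^{\star p}\star R_n.\tag{21}$$

Take $p=6$. Both $R$ and, on $\Omega_n$, $\Delta_n$ are bounded in total variation. By (20), the terms with $2\le k\le5$ are therefore $O_P(n^{-1}\log n)$ in supremum norm. It remains to bound $\|\mu\|_{an}$ for $\mu=\Delta_n^{\star6}\star R_n$.

Take $\varepsilon$, $U$ and $\Omega_n'$ from Lemma 3. We work on the part of $\Omega_n\cap\Omega_n'$ where $\tilde W_n(\bar\sigma)<1/2$ and

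$$|1+\tilde W_n(\theta)|\ge\tfrac14\qquad\text{for }0\le\Re\theta\le\bar\sigma+1,\ |\Im\theta|\le U.$$

This event has probability tending to one. That follows from (5), since the weak convergence $W_n\to W$ gives $\tilde W_n\to\tilde W$ uniformly on compact subsets of $\Re\theta\ge0$.

Apply Lemma 5 for $x\le an$, with

$$\nu=(W_n+W)^{\star6}\star\sum_{k\ge0}W_n^{\star k},\qquad s=\bar\sigma+1,\qquad h=e^{-n^2}.$$

The two transforms are

$$\tilde\mu=\frac{\tilde\Delta_n^6}{1+\tilde W_n},\qquad\tilde\nu=\frac{(\tilde W_n+\tilde W)^6}{1-\tilde W_n}.$$

Let $\Gamma_2$ be the staircase formed by the vertical segments $\sigma_j+1/n+\mathrm i[j,j+1]$, $j\in\mathbb Z$, and the horizontal segments that join them. Call $j$ *central* if $-U\le j<U$. Let $\Gamma_1$ be the same staircase with $\sigma_j$ replaced by $0$ for central $j$.

On $\Gamma_2$ and to its right, $|\tilde W_n|\le1-\varepsilon$. On $\Gamma_1$ and to its right, $|1+\tilde W_n|\ge\min(\varepsilon,1/4)$. For fixed $n$, the integrands are $O(|\theta|^{-2})$ between these contours and the line $\Re\theta=s$. By Cauchy's theorem we may move the first integral to $\Gamma_1$ and the second to $\Gamma_2$.

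By (18), the vertical segments on $\Re\theta=1/n$ contribute at most $CQ_n(6,h)$. By (19) this is $O_P(1/n)$.

Assign each remaining vertical segment to its own strip $j$. Assign each horizontal segment to the adjacent strip with the larger abscissa. A strip receives segments only if $\sigma_j>0$. Its segments have total length at most $2\bar\sigma+1$ and real parts at most $\sigma_j+1/n$, and the transform being integrated is bounded on them by $C$.

Central strips receive segments only from $\Gamma_2$. There $|(1-e^{-\theta h})k_h(\theta)|\le4h$, so they contribute at most $Che^{a\bar\sigma n}=o(1/n)$. By (17), the other strips contribute at most

$$C\sum_{|j|\ge U}\min\Big(\frac1{|j|},\frac1{hj^2}\Big)e^{an\sigma_j}1(\sigma_j>0).$$

The sum of the minima is $O(n^2)$, so this is $O_P(n^2e^{\beta n})$ by Lemma 3. All these bounds are uniform in $x\le an$. □

**Proof of Theorem 1.** Put $g_n=G_n-G$, so that $g_n(0)=\rho-\hat\rho_n$. From the definitions and (4),

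$$\hat\rho_n(F_{n,e}-F_e)=R-R_n+g_n(0)F_e,\qquad(1-\hat\rho_n)\Delta_n=g_n-g_n(0)(\delta+W).\tag{22}$$

By Lemma 1 we may take $\beta<0$ in Proposition 2. Uniformly on $[0,an]$ this gives

$$\hat\rho_n(F_{n,e}-F_e)=\frac{g_n\star R^{\star2}-g_n(0)R}{1-\hat\rho_n}+g_n(0)F_e+O_P(n^{-1}\log n).$$

Divide by $\hat\rho_n$. Since $\|g_n\|_\infty=O_P(n^{-1/2})$, replacing $\hat\rho_n$ by $\rho$ on the right costs $O_P(1/n)$. The identity $R-qF_e=1-F_e$ now gives (11).

By (6) and the continuous mapping theorem, $\sqrt n\,\mathcal Lg_n\to_{\mathcal D}A$. The functions $g_n$ and $\mathcal Lg_n$ vanish at infinity, and hence so do $Z$ and $A$. Consequently, for any random $x_n\to\infty$ in probability,

$$\sqrt n\sup_{x\ge x_n}\big(|g_n(x)|+|\mathcal Lg_n(x)|\big)\to0\quad\text{in probability}.$$

Together with (11), this shows that $\sqrt n(F_{n,e}-F_e)(\cdot\wedge x_n)\to_{\mathcal D}A$ whenever also $\mathrm P(x_n\le an)\to1$. The choice $x_n=an$ gives (12).

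The choice $x_n=M_n$ is allowed too, since $G$ has unbounded support and $M_n\le\sqrt n$ on $\Omega_n$. By (1),

$$q\rho\,(1-F_e(M_n))\le1-G(M_n)=g_n(M_n)=o_P(n^{-1/2}).$$

So $F_e(\cdot\wedge M_n)$ may be replaced by $F_e$, and (13) follows. □

### 6.3. Proof of Theorem 2

Part (i) rests on the fact that the atoms of the terms in (4) never cancel.

**Lemma 6.** *Almost surely the following holds for all $n$ with $m_n>0$. Let $k_i\ge0$ be integers indexed by the $i\le n$ with $V_i>0$. Put $k=\sum k_i$ and $y=\sum k_iV_i$. Then*

$$|R_n(\{y\})|\ge\frac{k!}{\prod_ik_i!}\,m_n^{-k}.\tag{23}$$

**Proof.** Each positive $V_i$ is one arrival time plus finitely many service times minus an integer. So an integer combination $\sum l_iV_i$ is an integer affine form in the $T_j$ and $S_j$, in which the coefficients of the $T_j$ sum to $\sum l_i$.

The arrival times have joint densities and are independent of the service times. Hence, almost surely, none of the countably many such forms that involve an arrival time vanishes. Thus $\sum l_iV_i=0$ forces $\sum l_i=0$.

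The measures $W_n^{\star k}$, $k\ge0$, therefore have disjoint sets of atoms, and $|R_n(\{y\})|=W_n^{\star k}(\{y\})$. The multinomial expansion gives (23). □

**Proof of Theorem 2(i).** Since $\|W\|_{TV}=\rho/q>1$, there are $K$ and $r$ with $W(K)>r>1$. By Stirling's formula there is an integer $d\ge1$ with $(rd/e)^d>d!$.

Almost surely, for large $n$, the number $l$ of observations in $(0,K]$ is at least $rm_n$. Take $k_i=d$ for these observations and $k_i=0$ for the others. Then $y\le dKn$, and

$$2\|R_n\|_{dKn}\ge\frac{(dl)!}{(d!)^l\,m_n^{dl}}\ge\Big(\frac{(rd/e)^d}{d!}\Big)^l.$$

Since $l\ge qn/2$ eventually, the claim follows from (4). □

The sharp constant requires a zero at the right height.

**Proposition 3.** *Let $F$ be regular and $0<\eta<\sigma<\tau_0$. Almost surely, for all large $n$, the function $1+\tilde W_n$ has a zero $\theta_n$ with*

$$\Re\theta_n\ge\sigma-\eta,\qquad|\theta_n|\le e^{n(J(\sigma)+\eta)}.$$

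**Proof.** *Step 1: the target function.* Take $t$ from (9), and put $y_b=tw_b(\sigma)$ and

$$\chi(z)=\mathrm E\sum_bw_b(z)\ell'(y_b).$$

This function is analytic for $\Re z>0$. It equals $1$ at $\sigma$ and tends to $0$ as $z\to+\infty$, so it is not constant. Choose a circle $\mathcal C$ with centre $\sigma$ and radius less than $\eta$, and a number $\kappa>0$, such that $|1-\chi|>5\kappa$ on $\mathcal C$.

Choose $K$ with $\mathrm E[N;N>K]<\kappa/2$. Then choose $0<\varepsilon<\min(\eta,\kappa^2/(6K^2))$. With $\Lambda=1(N\le K)\sum_b\ell(y_b)$, define

$$L(u)=\exp\{-t\Re\tilde\xi^K(\sigma+\mathrm iu)-\Lambda\},\qquad u\in\mathbb R.$$

Note that $|\log L(u)|\le2tK$. Let $\mathrm P_u$ be the law under which the cycles are independent, each with density $L(u)/\mathrm EL(u)$ relative to its original law.

*Step 2: the frequencies.* Let $s_0=1$, and let $s_1,s_2,\dots$ list the atoms of $F$, if there are any. For an integer $p\ge1$ let

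$$\mathcal B_p=\{u:\ |e^{\mathrm ius_j}-1|<1/p\text{ for all listed }s_j\text{ with }j\le p\}.$$

By compactness of the torus, $\mathcal B_p$ meets every interval of some fixed length, which depends on $p$.

Call $u,u'\in\mathcal B_p$ a *$p$-pair* if $|u-u'|\ge p$ and both lie in $[T,T+T/p]$ for some $T\ge p$. Consider any sequence of $p$-pairs with $p\to\infty$. By Lemma 2(b), $e^{\mathrm iuD_i}\to1$ and $e^{\mathrm iu'D_i}\to1$.

For $(k,k')\in\mathbb Z^2\setminus\{0\}$, the quantity $|ku+k'u'|$ is at least $p$ if $k+k'=0$. Otherwise it is at least $T(1-(|k|+|k'|)/p)$. So (14) applies.

Under the density proportional to $e^{-y\cos\phi}$, the mean of $e^{-\mathrm i\phi}$ is $-\ell'(y)$. Hence (14) and bounded convergence give

$$\begin{aligned}&\mathrm EL(u)\to1,\qquad\mathrm E[L(u)L(u')]\to1,\\&\mathrm E[L(u)\log L(u)]\to\mathrm E\Big[\sum_b\{y_b\ell'(y_b)-\ell(y_b)\};N\le K\Big],\\&\mathrm E[L(u)\tilde\xi^K(z+\mathrm iu)]\to-\mathrm E\Big[\sum_bw_b(z)\ell'(y_b);N\le K\Big].\end{aligned}$$

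The summands in the third limit are non-negative. By (9), that limit is at most $\psi_\sigma(t)=J(\sigma)/q$. The fourth convergence is uniform on $\mathcal C$ by the Lipschitz bound, and its limit is within $\kappa/2$ of $-\chi(z)$.

We can therefore fix $p$ so that every $p$-pair satisfies

$$e^{-\varepsilon}\le\mathrm EL(u)\le e^\varepsilon,\qquad\mathrm E[L(u)L(u')]\le e^\varepsilon,\tag{24}$$

$$\mathrm E_u\log L(u)\le\frac{J(\sigma)}q+\frac\varepsilon2,\qquad\sup_{z\in\mathcal C}|\mathrm E_u\tilde\xi^K(z+\mathrm iu)+\chi(z)|\le\kappa.\tag{25}$$

Recall that $m=\lfloor qn\rfloor$. Because $\mathcal B_p$ has bounded gaps, there is a deterministic set $\mathcal U$, any two of whose points form a $p$-pair, with

$$|\mathcal U|=\lceil e^{m(J(\sigma)/q+\varepsilon)}\rceil,\qquad\max\mathcal U\le C|\mathcal U|.$$

*Step 3: a second moment bound.* For $u\in\mathcal U$, let $\Pi(u)$ be the product of the copies of $L(u)$ in the first $m$ cycles. Put

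$$d(u)=\sup_{z\in\mathcal C}|\tilde W_n^K(z+\mathrm iu)+\chi(z)|,\qquad\mathcal E_u=\{d(u)\le2\kappa,\ \Pi(u)\le|\mathcal U|\}.$$

Apply Chebyshev's inequality under $\mathrm P_u$ to $m^{-1}\log\Pi(u)$, and to $\tilde W_n^K(z+\mathrm iu)$ for $z$ in a fixed finite net of $\mathcal C$. With (25), this gives $\mathrm P_u(\mathcal E_u)\ge1/2$ for all $u\in\mathcal U$ once $n$ is large.

Let $\Xi=\sum_{u\in\mathcal U}\Pi(u)1(\mathcal E_u)$. We use (24), together with $\Pi(u)\le|\mathcal U|$ in the diagonal terms of $\Xi^2$, to obtain

$$\mathrm E\,\Xi\ge\tfrac12|\mathcal U|e^{-\varepsilon m},\qquad\mathrm E\,\Xi^2\le2|\mathcal U|^2e^{\varepsilon m}.$$

Put $d_*=\min_{u\in\mathcal U}d(u)$. The Cauchy–Schwarz inequality yields

$$\mathrm P(d_*\le2\kappa)\ge\mathrm P(\Xi>0)\ge\tfrac18e^{-3\varepsilon m}.\tag{26}$$

*Step 4: concentration.* Changing one of the $m$ independent cycles changes $d_*$ by at most $2K/m$. By the bounded differences inequality (McDiarmid 1989), each of the events $\{d_*\ge\mathrm Ed_*+\kappa\}$ and $\{d_*\le\mathrm Ed_*-\kappa\}$ has probability at most $e^{-m\kappa^2/(2K^2)}$.

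Since $3\varepsilon<\kappa^2/(2K^2)$, (26) forces $\mathrm Ed_*\le3\kappa$ for large $n$. Hence $\mathrm P(d_*>4\kappa)\le e^{-m\kappa^2/(2K^2)}$.

By the Borel–Cantelli lemma and (7), almost surely for large $n$ there is $u\in\mathcal U$ with

$$|\tilde W_n(z+\mathrm iu)+\chi(z)|\le5\kappa<|1-\chi(z)|,\qquad z\in\mathcal C.$$

Since $1-\chi$ vanishes at $\sigma$, Rouché's theorem gives a zero $z$ of $1+\tilde W_n(\cdot+\mathrm iu)$ inside $\mathcal C$. Finally $u\le Ce^{n(J(\sigma)+q\varepsilon)}$, so $\theta_n=z+\mathrm iu$ has the required properties. □

**Proof of Theorem 2(ii).** Let $\theta$ be a zero of $1+\tilde W_n$ with $\Re\theta>0$. For $y\ge0$ put

$$\varphi(y)=\int_{[0,y]}e^{\theta(y-v)}(\delta+W_n)(dv)=-\int_{(y,\infty)}e^{\theta(y-v)}W_n(dv).$$

The second expression shows that $|\varphi|\le\|W_n\|_{TV}$. The first shows that $(\varphi\star R_n)(y)=e^{\theta y}$. Integrating this identity over $[0,x]$ gives

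$$\frac{e^{\theta x}-1}\theta=\int_0^x\varphi(y)R_n(x-y)\,dy,\qquad\text{so}\qquad\|R_n\|_x\ge\frac{e^{x\Re\theta}-1}{x\,|\theta|\,\|W_n\|_{TV}}.$$

Take $x=an$ and $\theta=\theta_n$ from Proposition 3. Almost surely,

$$\liminf_{n\to\infty}n^{-1}\log\|R_n\|_{an}\ge a\sigma-J(\sigma)-(a+1)\eta.$$

As $\gamma(a)>0$, the supremum defining it may be restricted to $0<\sigma<\tau_0$. Let $\eta\to0$ along a sequence, and let $\sigma$ run through a maximizing sequence. With (4), this gives the lower bound.

If $\mathrm ES^2<\infty$, Proposition 2 gives $\|R_n\|_{an}=O_P(n^2e^{\beta n})$ for every $\beta>\gamma(a)$. This is the matching upper bound. □

### 6.4. Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** By (22) it is enough to prove that

$$\|R_n-R\|_x=O_P(n^{-1/2}),\qquad n\hat\rho_n=X_n+O_P(\sqrt n).\tag{27}$$

Whenever $V_i\le x$, the cycle ends within $\lceil x\rceil$ steps with conditional probability at least $e^{-\lambda\lceil x\rceil}$. So $\xi(x)$ has a geometrically bounded tail.

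The maps $\xi\mapsto\xi(y)$, $y\le x$, are linearly ordered. They therefore form a VC-subgraph class with square integrable envelope $\xi(x)$. The maximal inequality for such classes (van der Vaart and Wellner 1996: Theorems 2.6.7 and 2.14.1) gives

$$\mathrm E\Big\|\sum_{k\le n}(\xi_k-W)\Big\|_x\le C\sqrt n.$$

With Doob's inequality we obtain

$$m_n\|\Delta_n\|_x\le\max_{l\le n}\Big\|\sum_{k\le l}(\xi_k-W)\Big\|_x+\max_{k\le n+1}\xi_k(x)=O_P(\sqrt n).$$

Eventually $|R_n|(x)\le e^{\bar\sigma x}\sum_{k\ge0}\tilde W_n(\bar\sigma)^k\le2e^{\bar\sigma x}$. The first part of (27) now follows from (21) with $p=1$.

For the second part, let $H_n=n-X_n+V_n$ be the idle time in $[0,n]$, and let $\iota_k$ be the idle time in cycle $k$. The server can be idle in $(i,i+1)$ only if $V_i<1$. So $\iota_k\le1+\xi_k(1)$, which has finite variance.

The variable $H_n$ lies between $\sum_{k\le m_n}\iota_k$ and $\sum_{k\le m_n+1}\iota_k$. As $V_n=O_P(1)$, both $H_n/n$ and $m_n/n$ tend to $q$ in probability, and hence $\mathrm E\iota_1=1$. Kolmogorov's inequality then gives $H_n=m_n+O_P(\sqrt n)$. Therefore $n\hat\rho_n=n-m_n=X_n+O_P(\sqrt n)$. □

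**Proof of Theorem 3.** Suppose that (3) holds, and fix $r$ with $\tilde W(\tau)<r<1$. With probability tending to one, $\tilde W_n(\tau)\le r$. On this event $\int e^{-\tau y}|R_n|(dy)\le1/(1-r)$, so $F_{n,e}\in D_\tau[0,\infty)$. By (21) with $p=2$ and by (20),

$$\|R_n-R+\Delta_n\star R^{\star2}\|_{\infty,\tau}\le C\|\Delta_n^{\star2}\|_\infty=O_P(n^{-1}\log n).$$

The calculation following (22) gives the expansion (11) in the norm $\|\cdot\|_{\infty,\tau}$, and (6) gives the convergence.

Conversely, suppose that $\sqrt n\|F_{n,e}-F_e\|_{\infty,\tau}=O_P(1)$. Since $F_e(1)>0$, Proposition 1 shows that $(X_n-\rho n)/\sqrt n$ is tight. So at some $u>0$ its characteristic functions all have modulus at least $1/2$. This means that

$$n\lambda\,\mathrm E\big[1-\cos(uS/\sqrt n)\big]\le\log2\quad\text{for all }n.$$

Fatou's lemma gives $\mathrm ES^2<\infty$.

It remains to exclude $\tilde W(\tau)\ge1$. Multiply (23) by $e^{-\tau y}$ and sum over the vectors $(k_i)$ with total $k$. There are at most $(k+1)^n$ of them, and the right-hand sides add up to $\tilde W_n(\tau)^k$. Hence

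$$2\|R_n\|_{\infty,\tau}\ge\sup_ye^{-\tau y}|R_n(\{y\})|\ge\frac{\tilde W_n(\tau)^k}{(k+1)^n}\quad\text{for every }k.$$

Thus $\|F_{n,e}\|_{\infty,\tau}=\infty$ almost surely on $\{\tilde W_n(\tau)>1\}$.

Now $\tilde W_n(\tau)\ge m_n^{-1}\sum_{k\le m_n}\tilde\xi_k(\tau)$. The summands have mean $\tilde W(\tau)$ and finite variance. The variance is positive, since they vanish with positive probability. If $\tilde W(\tau)\ge1$, Anscombe's central limit theorem gives $\liminf_n\mathrm P(\tilde W_n(\tau)>1)\ge1/2$. This contradicts the assumption. □

## 7. Discussion

For $\rho>1/2$ the exponential weight is unavoidable if (2) is used on the whole half-line. With finite service-time variance, however, it guards only against a failure at distances of order $n$, while the observations reach only $o_P(\sqrt n)$. Holding the estimator constant beyond the data removes the weight and leaves the limit process unchanged.

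The least concave majorant of the stopped estimator is then also uniformly root-$n$ consistent. Indeed, $F_e$ plus the uniform error is itself a concave majorant.

Some questions remain open. We make no claim at $a=c$. When $\rho>1/2$ and $F$ is not regular, Theorems 1 and 2 determine the order of the window but not its constant. The traffic intensity is fixed throughout, so the regime $\rho\uparrow1$ is not covered. Finally, all the results concern $F_e$ and the estimator (2); we do not address efficiency, or the differentiation needed to pass from $F_e$ to $F$.
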